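# Convergent Incentive Engineering for Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the taxation model of Hyland, Gutierrez and Wooldridge, agents with pure finite-state strategies pursue Linear Temporal Logic (LTL) goals first and low limit-average costs second. A principal taxes them to remove the equilibria that violate her objective. A tax can achieve this merely by making the agents deviate in circles, and we ask when it can make them stop. We call an implementation *convergent* if all equilibria satisfy the objective and every sequence of beneficial deviations is finite, even when interleaved with strategy changes that leave the run unchanged. Allowing arbitrary bounded history-dependent taxes, we characterise when convergent implementation is possible and show that deciding this is 2ExpTime-complete. Whenever it is possible, it suffices to equalise the agents' costs and add a common computable surcharge whose long-run values are well-ordered with order type below $\omega^\omega$. This bound is exact. For each $k\ge1$, there is a two-agent reachability game with $k+5$ states in which a static tax removes the bad equilibria, but convergence requires infinite memory and a chain of costs of type $\omega^k$. If all agents share one goal, finite-state taxes with finitely many rates are as powerful as arbitrary ones for convergent implementation.

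## 1 Introduction

*Incentive engineering* seeks to modify the costs in a multi-agent system so that its equilibria have a desired property. Such a guarantee is most useful when agents who revise their strategies out of self-interest eventually arrive at an equilibrium. A pollution tax achieves little if it only sets the polluters passing the bill back and forth.

We build on the work of Hyland, Gutierrez and Wooldridge [10], who extended taxation from one-shot Boolean games [21] to concurrent games. There, a scheme *A-Nash implements* an objective if the taxed game has an equilibrium and all its equilibria satisfy the objective. They study the removal of equilibria through deviation graphs, and their criterion for eliminating a finite set of profiles permits deviation cycles, provided that each involves two or more agents. This suggests a further question. Can the principal remove the bad equilibria and also ensure that the deviations come to an end? If so, what must her taxes look like?

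We answer this question for the *observed deviation paths* of [10], which allow agents to change their off-run behaviour between deviations. Agents use pure finite-state strategies. The principal has no budget constraint and may use any bounded history-dependent scheme.

We show that one kind of obstruction, which we call a *trap*, accounts for every failure. In its absence, the principal can give all agents identical costs, with values well-ordered in type below $\omega^\omega$ (Theorem 1). The resulting decision problem is 2ExpTime-complete, and polynomial for fixed formulae (Theorem 2). The transfinite ordering cannot be avoided: two agents with reachability goals can require type $\omega^k$ for any given $k$, and infinite memory (Theorem 3). For agents with a common goal, finite memory and finitely many rates suffice (Theorem 4).

## 2 Preliminaries

**Games and Runs:** A *concurrent game* $\mathcal G$ has agents $1,\dots,n$ with finite non-empty action sets, and $A$ denotes the set of action profiles. Its *arena* consists of a finite state set $\mathcal S$, an initial state $s_0$, an explicitly given transition function $\mathcal S\times A\to\mathcal S$, cost functions $\mathcal C_i:\mathcal S\times A\to\mathbb R_{\ge0}$, and a labelling of states by propositions. Each agent $i$ has an LTL goal $\gamma_i$, and the principal has an LTL objective $\Upsilon$.

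Since transitions are deterministic, we identify *histories* with words in $A^*$ and *runs* with words in $A^\omega$. We identify a formula with the set of runs satisfying it. For $U\subseteq A^\omega$, let $h^{-1}U=\{w: hw\in U\}$. A *lasso* is an ultimately periodic run. Every non-empty $\omega$-regular set contains one.

**Strategies:** A *strategy* is a finite-state machine that reads the history and outputs its owner's next action. The runs generated by strategy profiles are exactly the lassos.

An *$i$-exit* of a finite or infinite word $w$ is a history $ha'$ such that $w$ has a prefix $ha$, where $a,a'\in A$ differ exactly in coordinate $i$. A run extending an $i$-exit of a run $\rho$ is an *$i$-neighbour* of $\rho$. Two distinct lassos are $i$-neighbours exactly when they are generated by two profiles that differ only in $i$'s strategy. For the forward direction, let the other agents use strategies that follow both lassos.

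**Automata:** An LTL formula has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities, computable in doubly exponential time (see [7]). Let $V$ be the state set of the product of the arena with such automata for $\gamma_1,\dots,\gamma_n,\Upsilon$. Write $v_0$ for its initial state and $v\cdot h$ for the state reached from $v$ on $h$.

A word *satisfies $\varphi$ from $v$* if its path from $v$ meets the parity condition of $\varphi$. Thus $hw$ satisfies $\varphi$ from $v$ if and only if $w$ does from $v\cdot h$.

**Forcing:** Consider play from a history $g$ in which, in each round, the agents other than $i$ move first and $i$ replies. A side *forces* $O\subseteq A^\omega$ from $g$ if it can ensure that the whole run lies in $O$. We use the following form of determinacy [3, 5].

**Fact 1.** *Let $O$ be $\omega$-regular. From each history, either $i$ forces $O$ or the others force its complement. The two sets of histories are regular, and each side has a single finite-state strategy that succeeds from every history in its set.*

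Agent $i$ can carry out such a strategy against any given strategies of the others, because he can simulate their machines and predict their moves.

## 3 Taxation Schemes

A *taxation scheme* $T$ assigns to each history a function $\mathcal S\times A\to\mathbb R_{\ge0}^n$, which gives the taxes for the next round. We require the taxes of each scheme to be bounded. The scheme is *static* if the assignment is constant, and *finite-state* if a finite machine computes it. The finite-state schemes are the dynamic schemes of [10].

Let $\mathcal C_i^T(\rho)$ be the lower limit of agent $i$'s average cost, including tax, along $\rho$. Agent $i$ prefers every run in $\gamma_i$ to every run outside it, and otherwise prefers lower $\mathcal C_i^T$. A unilateral change of strategy is a *beneficial deviation* if the deviator strictly prefers the new run. A *Nash equilibrium* is a profile with no beneficial deviation.

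Let $\kappa$ be the largest cost in the arena. A scheme is *equalising* if, after history $h$, it taxes agent $i$ by
$$\kappa-\mathcal C_i(s,a)+\theta(h)$$
for a common *surcharge* $\theta:A^*\to[0,1]$. All agents then bear the same cost in every round.

A *deviation path* is a sequence of profiles, each obtained from the previous one by a beneficial deviation. An *observed deviation path* is a sequence of lassos in which each step goes from $\rho$ to an $i$-neighbour that $i$ strictly prefers, for some $i$. These are the notions of [10], applied to the graph of all beneficial deviations.

Every deviation path yields an observed one. Moreover, two profiles with the same run are linked by $n$ unilateral changes that preserve the run. Observed paths are therefore exactly what the principal sees when beneficial deviations are interleaved with such invisible changes.

**Example 1.** In a cost-free game, two robots with actions $\{0,1\}$ share the goal $\mathbf F p$ of completing a delivery. The principal wants no pollution: $\Upsilon=\mathbf G\neg q$. Robot 1 first chooses a road. The dirty road leads to a sink labelled $\{p,q\}$. On the clean road, robot 2 either helps, leading to a sink labelled $\{p\}$, or refuses, leading to an unlabelled sink.

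Suppose that the principal inspects the first round played in the polluted sink. She taxes robot 1 for ever if the two actions agree, and robot 2 otherwise. No polluting profile is now an equilibrium, while clean cooperation is, so $\Upsilon$ is A-Nash implemented. Yet the robots can take turns shifting the tax indefinitely, polluting throughout. We will see that no scheme repairs this.

## 4 Convergent Implementation

A scheme *convergently implements* $\Upsilon$ if, under that scheme, every Nash equilibrium satisfies $\Upsilon$ and there is no infinite observed deviation path. Every maximal deviation path then ends in an equilibrium satisfying $\Upsilon$, so the scheme also A-Nash implements $\Upsilon$.

> CONVERGENT IMPLEMENTATION:
> *Given:* Game $\mathcal G$, LTL objective $\Upsilon$.
> *Question:* Does some taxation scheme convergently implement $\Upsilon$ in $\mathcal G$?

**Potentials:** A *goal move* leads from a lasso outside $\gamma_i$ to an $i$-neighbouring lasso in $\gamma_i$, for some $i$. No tax can prevent it. A *potential* is a map $r$ from lassos to ordinals such that:

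- **(P1)** every goal move strictly decreases $r$;
- **(P2)** from every profile whose run $\rho$ violates $\Upsilon$, some agent $i$ can deviate to a run $\rho'$ with $r(\rho')<r(\rho)$, where $\rho'\in\gamma_i$ if $\rho\in\gamma_i$.

The next result combines the ordinal potentials of Monderer and Shapley [15] with Gold's identification by enumeration [6].

**Proposition 1.** *The objective $\Upsilon$ is convergently implementable if and only if a potential exists. In that case, an equalising scheme suffices.*

*Proof.* Under a convergent implementation, the graph of observed deviations is well-founded. Its ordinal height function is a potential.

Conversely, let $r$ be a potential. Its range is countable, so it has an order embedding $\iota$ into $\mathbb Q\cap[0,1]$. Enumerate the lassos as $\rho_0,\rho_1,\dots$ and set $\theta(h)=\iota(r(\rho_j))$, where $j$ is least such that $\rho_j$ extends $h$.

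Along a lasso $\rho$, each different lasso listed before $\rho$ is eventually ruled out. Hence $\rho$ costs every agent $\kappa+\iota(r(\rho))$. An observed deviation is either a goal move or lowers this cost, so it decreases $r$. Every observed path is therefore finite. The deviations in (P2) are beneficial, so no equilibrium violates $\Upsilon$. ∎

**Traps:** A *trap* is a non-empty $\omega$-regular set $Z$ of runs in which every lasso $\rho$ satisfies at least one of the following conditions.

- **(T1)** There is a goal move from $\rho$ to a lasso in $Z$.
- **(T2)** The run $\rho$ violates $\Upsilon$. Moreover, for every $i$ and from every $i$-exit of $\rho$, the other agents force $Z\cup\neg\gamma_i$ if $\rho\in\gamma_i$, and force $Z$ otherwise.

The definition mentions neither costs nor taxes. In Example 1, the polluting runs form a trap, since robot 2 can refuse to help.

**Theorem 1.** *For every game $\mathcal G$ and LTL objective $\Upsilon$, the following are equivalent.*

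1. *Some taxation scheme convergently implements $\Upsilon$.*
2. *There is no trap.*
3. *The objective $\Upsilon$ is convergently implemented by an equalising scheme with a computable surcharge, under which the costs of lassos form a well-ordered set of order type below $\omega^\omega$.*

The proof certifies runs in stages. Certifying a run may depend on infinitely many subtrees that branch off it, and these may depend on one another. We control this dependence with finite summaries of subtrees.

Let $F=\{E_i,P_i,Q_i:1\le i\le n\}$ be a set of symbols, called *facts*. For $v\in V$ and $U\subseteq A^\omega$, the set $\mathrm{facts}(v,U)$ contains:

- $E_i$ if every word satisfying $\gamma_i$ from $v$ lies in $U$;
- $P_i$ if $i$ forces, from the empty history, a word of $U$ that satisfies $\gamma_i$ from $v$;
- $Q_i$ if $i$ forces $U$ from the empty history.

A *marking* is a set $M\subseteq A^+\times F$. It is *regular* if each fact marks a regular set of histories. Put
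$$hM=\{(hg,f):(g,f)\in M\},\qquad h^{-1}M=\{(g,f)\in A^+\times F:(hg,f)\in M\}.$$

A *context* is a set $c\subseteq F$, which summarises the exits passed on the way to a subtree. For a finite or infinite word $w$, the updated context $\mathrm{up}(c,M,w)$ contains:

- $E_i$ if $E_i\in c$ and *every* $i$-exit of $w$ is marked $E_i$;
- $P_i$ if $P_i\in c$ or *some* $i$-exit of $w$ is marked $P_i$;
- $Q_i$ if $Q_i\in c$ or *some* $i$-exit of $w$ is marked $Q_i$.

Given $v$ and $w\in A^\omega$, call $i$ a winner if $w$ satisfies $\gamma_i$ from $v$, and a loser otherwise. The set $\mathrm{Cert}(v,c,M)$ consists of the words $w$ for which $d=\mathrm{up}(c,M,w)$ satisfies both:

- **(a)** $E_i\in d$ for every loser $i$;
- **(b)** $w$ satisfies $\Upsilon$ from $v$, or $P_i\in d$ for some winner $i$, or $Q_i\in d$ for some loser $i$.

These three operations are monotone in $U$, $c$ and $M$. If $M$ is regular, then $\mathrm{Cert}(v,c,M)$ is effectively $\omega$-regular. The exits of $hw$ are those of $h$ together with those of $w$ prefixed by $h$. Hence $\mathrm{up}(c,M,hw)=\mathrm{up}(\mathrm{up}(c,M,h),h^{-1}M,w)$, and
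$$h^{-1}\mathrm{Cert}(v,c,M)=\mathrm{Cert}\big(v\cdot h,\ \mathrm{up}(c,M,h),\ h^{-1}M\big).\tag{1}$$

A *table* is a map $B:V\times2^F\to2^F$ that is monotone in its second argument. It generates markings $M_B(v,c)$ from the root downwards. The marks at depth one are the least fixed point $m\subseteq A\times F$ of
$$m\longmapsto\{(a,f): f\in B(v\cdot a,\mathrm{up}(c,m,a))\}.\tag{2}$$
Below each $a\in A$, we continue with $M_B(v\cdot a,\mathrm{up}(c,m,a))$.

The marking $M=M_B(v,c)$ is regular, since an automaton with states $V\times2^F$ generates it. Induction on depth shows that it is monotone in $B$ and $c$. It also shows that, for $h\in A^+$ and $d=\mathrm{up}(c,M,h)$,
$$h^{-1}M=M_B(v\cdot h,d),\qquad\{f:(h,f)\in M\}=B(v\cdot h,d).\tag{3}$$

Now define tables by
$$B_0(v,c)=\emptyset,\qquad B_{k+1}(v,c)=\mathrm{facts}\big(v,\mathrm{Cert}(v,c,M_{B_k}(v,c))\big).$$
By monotonicity they increase, so $B_{K+1}=B_K$ for some $1\le K\le3n8^n|V|$.

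Say that $M$ *justifies* the mark $(g,f)$ at $(v,c)$ if $f\in\mathrm{facts}(v\cdot g,g^{-1}\mathrm{Cert}(v,c,M))$. The following lemma, proved in Section 6, shows that the generated marks can be justified without circularity. Each round of the table iteration contributes one factor of $\omega$.

**Lemma 1.** *Let $\lambda_0=0$ and $\lambda_k=\omega^k$ for $k\ge1$. For all $k,v,c$, there is a non-decreasing sequence $(M_\alpha)_{\alpha\le\lambda_k}$ of regular markings from $\emptyset$ to $M_{B_k}(v,c)$ such that every mark of $M_\alpha$ is justified at $(v,c)$ by some $M_\beta$ with $\beta<\alpha$. An automaton for $M_\alpha$ is computable from the Cantor normal form of $\alpha$.*

*Proof of Theorem 1.* Clearly statement 3 implies statement 1.

To see that statement 1 implies statement 2, suppose that a potential $r$ and a trap $Z$ both exist. Take a lasso $\rho\in Z$ with least $r(\rho)$. By (P1) it fails (T1), so it satisfies (T2). Consider the profile that follows $\rho$ and in which, after an $i$-exit, the agents other than $i$ force the set specified in (T2). This profile is finite-state by Fact 1. The deviation provided by (P2) passes through an exit and does not lose the deviator's goal. Its run therefore lies in $Z$, contradicting the choice of $\rho$.

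It remains to derive statement 3 from statement 2. Put
$$c_0=\{E_1,\dots,E_n\},\qquad M^*=M_{B_K}(v_0,c_0),\qquad U^*=\mathrm{Cert}(v_0,c_0,M^*).$$
By (1), (3) and $B_{K+1}=B_K$, the facts that $M^*$ marks at a non-empty history $g$ are exactly $\mathrm{facts}(v_0\cdot g,g^{-1}U^*)$.

Let $Z$ be the complement of $U^*$, and let $\rho\in Z$ be a lasso. If $\rho$ fails (a), some loser $i$ has an $i$-exit not marked $E_i$. Then the $\omega$-regular set $Z\cap\gamma_i$ contains a run through that exit, and hence a lasso through it. This gives (T1). If $\rho$ fails (b), Fact 1 gives (T2). So $Z$ is either empty or a trap, and statement 2 yields $U^*=A^\omega$.

Apply Lemma 1 to $K,v_0,c_0$, and put $U_\alpha=\mathrm{Cert}(v_0,c_0,M_\alpha)$. Let $r(\rho)$ be the least $\alpha\le\omega^K$ with $\rho\in U_\alpha$. We check that $r$ is a potential. Fix a lasso $\rho$ and let $\alpha=r(\rho)$.

A goal move from $\rho$ by agent $i$ passes through an exit marked $E_i$ in $M_\alpha$, by (a). This mark is justified at some stage $\beta<\alpha$, so the move ends in $U_\beta$. This proves (P1).

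If $\rho$ violates $\Upsilon$, then (b) provides an agent $i$, an $i$-exit of $\rho$, and some $\beta<\alpha$. From that exit, $i$ forces $U_\beta\cap\gamma_i$ if he is a winner, and $U_\beta$ otherwise. Against any profile generating $\rho$, he can move to that exit and play his forcing strategy. This proves (P2).

The scheme in the proof of Proposition 1 now gives the lassos a set of costs of order type at most $\omega^K+1$. To make the surcharge computable, use a computable embedding $\iota$ of $\omega^K+1$, and effective enumerations of the lassos and of the ordinals below $\omega^K$. At a history of length $t$, replace $r(\rho_j)$ by the least $\alpha$ with $\rho_j\in U_\alpha$ among $\omega^K$ and the first $t$ enumerated ordinals. This value is computable and equals $r(\rho_j)$ for all large $t$. The costs of lassos are therefore unchanged. ∎

**Theorem 2.** *CONVERGENT IMPLEMENTATION is 2ExpTime-complete. Hardness holds for cost-free games with two agents and a common goal. For fixed formulae $\gamma_1,\dots,\gamma_n,\Upsilon$, the problem is solvable in time polynomial in the arena.*

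*Proof.* By the preceding proof, the answer is positive exactly when $U^*=A^\omega$.

Given a table $B$, each fixed point in (2) takes at most $3n|A|$ iterations. The set $\mathrm{Cert}(v,c,M_B(v,c))$ is recognised by a deterministic automaton on $V\times2^F$. Along a word, each bit of the context changes at most once, and the limit is the updated context of the whole word. Acceptance is thus a Boolean combination of $n+1$ parity conditions and $3n$ Büchi conditions, with exponentially many colours in total.

The latest appearance record construction turns a condition on which of $N$ colours occur infinitely often into a parity condition. It uses $O(N)$ priorities and multiplies the number of states by $2^{O(N\log N)}$ [19]. Each fact in the next table is therefore decided by a parity game of doubly exponential size with exponentially many priorities. So is the final test $U^*=A^\omega$.

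A parity game of size $L$ with $D$ priorities is solvable in time $L^{O(D)}$. There are doubly exponentially many table entries and rounds, which gives the upper bound. For fixed formulae, $|V|=O(|\mathcal S|)$, and both $n$ and the number of colours are constant. The algorithm is then polynomial.

For hardness, we use the 2ExpTime-hard problem of deciding whether player 1 can enforce an LTL formula $\varphi$ on a turn-based game graph [17, 1]. View the graph as a two-agent arena in which each agent has at least two actions. Add a new initial state, where one action of agent 1 leads to a sink labelled by a fresh proposition $q$. His other actions lead to the initial vertex of the graph. Give both agents the goal $\gamma=\mathbf Xq\vee\mathbf X\varphi$, and put $\Upsilon=\mathbf G\neg q$.

Let $Z$ be the set of runs entering the sink. If player 1 cannot enforce $\varphi$, then $Z$ is a trap by (T2). If he can, assigning $0$ to $\gamma\cap\Upsilon$, $1$ to $Z$ and $2$ to $\neg\gamma$ defines a potential. ∎

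**Transfinite Tax Rates:** The ordinal $\omega^\omega$ in Theorem 1 cannot be lowered. This remains true if the principal may treat agents differently and only needs ordinary deviation paths to be finite.

**Theorem 3.** *For every $k\ge1$, there is a cost-free two-agent game with $k+5$ states, goals $\gamma_1=\mathbf Fp$ and $\gamma_2=\mathbf Fq$, and objective $\Upsilon=\mathbf G\neg q$, with the following properties.*

1. *A static scheme A-Nash implements $\Upsilon$, and some scheme convergently implements $\Upsilon$.*
2. *Suppose that, under $T$, all equilibria satisfy $\Upsilon$ and all deviation paths are finite. Then agent 1's costs on lassos contain a strictly increasing sequence of type $\omega^k$, and $T$ is not finite-state.*

*Proof.* Agent 1 has actions $0,1$ and agent 2 has actions $0,1,2$. The states are $s_0,\dots,s_k$, a state $t$, and sinks $x,y,\bot$. State $x$ is labelled $\{p,q\}$, state $y$ is labelled $\{p\}$, and the rest are unlabelled. With $s_{k+1}=\bot$, the transitions from $s_j$ are:

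| | agent 2 plays 0 | agent 2 plays 1 | agent 2 plays 2 |
|---|---|---|---|
| agent 1 plays 0 | $s_j$ | $t$ | $\bot$ |
| agent 1 plays 1 | $s_{j+1}$ | $y$ | $\bot$ |

From $t$, the game moves to $x$ if agent 1 plays $0$, and to $\bot$ otherwise.

Write $a=(0,0)$ and $b=(1,0)$. Let $H$ be the set of words over $\{a,b\}$ with at most $k$ letters $b$. For $h\in H$, let $X_h$ be the set of runs that extend $h(0,1)$ and reach $x$, and let $Y_h$ be the set of runs that extend $h(1,1)$. Both goals hold on $X_h$, only $\gamma_1$ holds on $Y_h$, and neither holds on any remaining run. The runs violating $\Upsilon$ are those in the sets $X_h$. From any profile with a run in $X_h$, agent 1 can deviate into $Y_h$.

*Part 1.* Taxing agent 1 in state $x$ thus removes every equilibrium that violates $\Upsilon$. The profile that always plays $(1,2)$ remains an equilibrium, so this static scheme is an A-Nash implementation.

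To define a potential, write $h=a^{m_0}ba^{m_1}\cdots ba^{m_j}$. In the lexicographically well-ordered set $(\omega+2)^{k+2}$, assign
$$Y_h\mapsto(m_0,\dots,m_j,\omega,0,\dots,0),\qquad X_h\mapsto(m_0,\dots,m_j,\omega+1,0,\dots,0).$$
Give all remaining lassos one value above these. Since $Y_h$ lies below $X_h$, (P2) holds.

Goal moves from the remaining lassos decrease the value, and there are no goal moves from $X_h$. A goal move from $Y_h$ is made by agent 2. It leads either to $X_z$, where $za$ is a prefix of $h$, or to $X_{h'}$, where $h'$ extends $hb$. Both lie below $Y_h$. Hence (P1) holds, and Proposition 1 applies.

*Part 2.* We first show that every $h\in H$ has lassos $\xi_h\in X_h$ and $\eta_h\in Y_h$ with
$$\mathcal C_1^T(\eta_h)<\mathcal C_1^T(\xi_h).\tag{4}$$

Let $g=h(0,1)$. Consider the profiles whose run lies in $X_h$ and which prescribe $(1,2)$ at every history that is neither a prefix nor an extension of $g$. Since deviation paths are finite, one of them has no beneficial deviation within this class. Let $\xi_h$ be its run.

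This profile violates $\Upsilon$, so it has a beneficial deviation, which must preserve the deviator's goal. If the new run extended $g$, it would lie in $X_h$, and the deviator could obtain it within the class. So the new run departs from $g$.

If agent 2 departs, agent 1 plays $1$ thereafter and $x$ is never reached. If agent 1 departs before the last letter of $g$, agent 2 sends the game to $\bot$. Hence agent 1 departs at the last letter. He obtains a cheaper lasso $\eta_h\in Y_h$, which proves (4).

Fix any choice of lassos satisfying (4). Order the words $a^{m_1}b\cdots a^{m_k}b$ lexicographically by their exponents, which gives order type $\omega^k$. We claim that any two of these words $h<h'$ satisfy
$$\mathcal C_1^T(\xi_h)\le\mathcal C_1^T(\eta_{h'})<\mathcal C_1^T(\xi_{h'}).\tag{5}$$

The second inequality is (4). For the first, let $z$ be the longest common prefix of $h$ and $h'$. Then $h$ extends $zb$ and $h'$ extends $za$. If the first inequality fails, each step of
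$$\eta_{h'}\xrightarrow{\ 2\ }\xi_z\xrightarrow{\ 1\ }\eta_z\xrightarrow{\ 2\ }\xi_h\xrightarrow{\ 1\ }\eta_{h'}$$
benefits the indicated agent.

Immediately after $z$, these four lassos play $(0,0)$, $(0,1)$, $(1,1)$ and $(1,0)$. Give each agent two strategies: follow $z$, play $0$ or $1$ respectively, and then follow whichever of the four lassos has been selected. The resulting four profiles form a cycle of beneficial deviations, a contradiction. This proves (5) and gives the sequence of type $\omega^k$.

Finally, suppose that $T$ is finite-state. All the ordered words lead to $s_k$, and two of them, $h<h'$, lead to the same state of $T$. Replacing the prefix $h$ by $h'$ in $\xi_h$ and $\eta_h$ preserves their costs. We may therefore choose the resulting lassos as $\xi_{h'}$ and $\eta_{h'}$ in (4). Then $\xi_h$ and $\xi_{h'}$ have equal costs, contradicting (5). ∎

**Common Goals:** The construction above uses two different goals. In both examples of [10], the agents share one goal. For such games, the finite-state schemes of that paper are enough.

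**Theorem 4.** *Suppose that all agents have the same goal, and let $J=|V||A|$.*

1. *If $\Upsilon$ is convergently implementable, then a finite-state equalising scheme convergently implements it with at most $2J+2$ distinct long-run costs. Every observed deviation path then has fewer than $4J+4$ steps.*
2. *If there are two agents and $\Upsilon$ is not convergently implementable, then every scheme whose equilibria all satisfy $\Upsilon$ admits an infinite ordinary deviation path.*

The proof is in Section 6. By part 1, convergent implementation in common-goal games remains 2ExpTime-complete when the principal is restricted to finite-state schemes. By part 2, ordinary and observed paths define the same implementation problem for two agents with a common goal.

## 5 Related Work and Conclusions

The model and the notions of deviation path come from Hyland, Gutierrez and Wooldridge [10], who build on work on Boolean games [21, 9]. Their deviation-graph criterion concerns finite sets of profiles, and they suggest that infinite deviation graphs may call for infinite-memory taxes. Our characterisation covers the full space of finite-state profiles, and Theorem 3 proves that infinite memory is needed once convergence is required. We make no claim about the complexity or memory requirements of A-Nash implementation itself. Other work considers incentives for quantitative temporal goals [11], and subsidies and reward machines for mean-payoff games [8, 16]. Those works constrain the set of equilibria, without requiring deviations to reach it.

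The objection to mechanisms that remove equilibria through artificial constructions, such as integer and modulo games, is familiar from Jackson [12]. Implementation under adaptive dynamics has been studied for population games by Sandholm [18], and for designed mechanisms by Cabrales and Serrano [4]. In our setting the game form is fixed, and goal moves are beyond the principal's control. Le Roux and Pauly [13] and Brihaye et al. [2] study termination in sequential games by restricting the updates that agents may make. We allow all beneficial deviations and change the costs instead.

Our tables adapt the idea of finite summaries from pushdown games [20]. The ordinals $\omega^k$ also occur as closure ordinals of the two-way modal $\mu$-calculus, as shown by Milanese and Venema [14]. Here they are forced in the real-valued costs of every successful scheme.

In summary, traps are the only obstruction to convergent implementation, and unequal costs give the principal no extra power to achieve it. She may, however, need tax rates of any order type below $\omega^\omega$. Convergence is a demanding requirement, and it fails whenever goal moves alone form a cycle. Two questions remain open. One is whether convergent implementation by *finite-state* schemes is decidable when goals differ. The other is how to characterise the variant with ordinary deviation paths beyond two agents with a common goal.

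## 6 Supplementary Material

*Proof of Lemma 1.* We use induction on $k$. For $k=0$, the generated marking is empty.

For the inductive step, let $M=M_{B_{k+1}}(v,c)$. We construct the sequence as $\omega$ consecutive blocks, each of order type $\lambda_k+1$, followed by their union.

Process the histories $h\in A^*$ in order of length. For each $h$, put $u=v\cdot h$ and $d=\mathrm{up}(c,M,h)$. Let $\emptyset=m_0\subseteq m_1\subseteq\cdots\subseteq m_R$ be the iterates of (2) for $B_{k+1}$, $u$ and $d$, where $R=3n|A|$. Then $m_R$ is the least fixed point, so $hm_R$ is the part of $M$ on the children of $h$. For each $j=0,\dots,R-1$ in turn, we create one block for every $a\in A$.

We maintain the invariant that the marking $L$ at the start of block $(h,j,a)$:

- is contained in $M$;
- contains all marks of $M$ on the children of previously processed histories;
- contains $hm_j$.

The first block starts with $L=\emptyset$.

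Consider block $(h,j,a)$. Every exit of $h$ is a child of a shorter history, so $\mathrm{up}(c,L,h)=d$. With $d'=\mathrm{up}(d,m_j,a)$, it follows that $\mathrm{up}(c,L,ha)\supseteq d'$.

Let $(M'_\alpha)_{\alpha\le\lambda_k}$ be the sequence given by the induction hypothesis for $u\cdot a$ and $d'$. The block consists of the markings $L\cup haM'_\alpha$ for $\alpha\le\lambda_k$. The next block starts with
$$L\ \cup\ haM'_{\lambda_k}\ \cup\ \{(ha,f):f\in B_{k+1}(u\cdot a,d')\}.$$

By (1) and monotonicity, for every $\beta\le\lambda_k$,
$$\mathrm{Cert}(u\cdot a,d',M'_\beta)\subseteq(ha)^{-1}\mathrm{Cert}(v,c,L\cup haM'_\beta).$$
So if $M'_\beta$ justifies $(g,f)$ at $(u\cdot a,d')$, then $L\cup haM'_\beta$ justifies $(hag,f)$ at $(v,c)$. Taking $\beta=\lambda_k$ and using the definition of $B_{k+1}$, the last marking of the block also justifies the new marks at $ha$. Thus each new mark is justified at an earlier stage.

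Since $B_k\le B_{k+1}$ and $d'\subseteq\mathrm{up}(d,m_R,a)$, monotonicity and (3) place all new marks in $M$. Once every $a$ has been treated for a given $j$, the marking contains $hm_{j+1}$. The invariant is therefore maintained.

Every mark of $M$ is eventually added, so the union of the blocks is $M$. Its index is $(\lambda_k+1)\cdot\omega=\omega^{k+1}$. Every earlier marking is a finite union of single marks and translates of markings from the induction hypothesis, and is therefore regular. Ordinal division by $\lambda_k+1$ computes the block and the position within it from the index. Hence an automaton for the marking can be computed. ∎

*Proof of Theorem 4.* Let $\gamma$ be the common goal. For a run $\rho$ and a set $U$ of runs, put $U^\rho=\gamma\cap U$ if $\rho\in\gamma$, and $U^\rho=\gamma\cup U$ otherwise. Define $W_0=\Upsilon$ and
$$W_{j+1}=W_j\cup\{\rho:\text{some agent } i\text{ forces }W_j^\rho\text{ from some }i\text{-exit of }\rho\}.$$

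*Stabilisation.* We construct sets of transitions $D_j^+,D_j^-\subseteq V\times A$ with the following property. A run in $\gamma$ belongs to $W_j$ exactly when it satisfies $\Upsilon$ or uses a transition in $D_j^+$. The same holds for runs outside $\gamma$, with $D_j^-$ in place of $D_j^+$.

Start with $D_0^+=D_0^-=\emptyset$. To obtain $D_{j+1}^+$, add to $D_j^+$ each $(v,a)$ for which there are an agent $i$ and an $i$-exit $a'$ of the one-letter word $a$ such that, reading words from $v$, agent $i$ forces from $a'$ the condition
$$\gamma\text{ holds, and either }\Upsilon\text{ holds or a transition in }D_j^+\text{ is used}.$$
Define $D_{j+1}^-$ from $D_j^-$ in the same way, using the condition
$$\gamma\text{ holds, or }\Upsilon\text{ holds, or a transition in }D_j^-\text{ is used}.$$

The property clearly persists for runs in $W_j$. If $\rho\notin W_j$, no prefix of $\rho$ uses a transition in the set relevant to $\rho$. Hence $i$ forces $W_j^\rho$ from an exit $ha'$ exactly when he forces the corresponding condition from $a'$, read from $v_0\cdot h$. This proves the property for $j+1$.

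Each $W_j$ is therefore $\omega$-regular. Both sequences of transition sets increase, and each term determines the next, so $W_{J+1}=W_J$.

Let $Z$ be the complement of $W_J$. Every $\rho\in Z$ violates $\Upsilon$, and by Fact 1,
$$\text{from every }i\text{-exit of }\rho,\text{ the others force the complement of }W_J^\rho.\tag{6}$$
This implies (T2), so $Z$ is either empty or a trap.

*Part 1.* If $\Upsilon$ is convergently implementable, Theorem 1 gives $Z=\emptyset$. We construct a scheme using only this fact. Put $O_j=\gamma\cap W_j$ and $O_{J+1+j}=\gamma\cup W_j$ for $0\le j\le J$. Then
$$O_0\subseteq\cdots\subseteq O_J=\gamma\subseteq O_{J+1}\subseteq\cdots\subseteq O_{2J+1}=A^\omega.$$

The scheme runs one monitor for each agent $i$ and each $\ell\le2J$. Monitor $(i,\ell)$ waits for the first round in which, given the others' actions, some action of $i$ leads to a history from which he forces $O_\ell$. It designates such an action. In later rounds it designates the actions of his forcing strategy. The monitor is *active* from its start until $i$ first plays a different action, and it never restarts. By Fact 1, it is finite-state.

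The surcharge is $\ell/(2J+1)$, where $\ell$ is the least index of an active monitor, or $2J+1$ if none is active. Along a run $\rho$, this index is eventually constant, with some value $\tau(\rho)$. A monitor that stays active for ever guarantees its objective, so $\rho\in O_{\tau(\rho)}$.

Consider a profile whose run $\rho$ violates $\Upsilon$. Let $\ell$ be least with $\rho\in O_\ell$, so that $\ell\le\tau(\rho)$. Let $j\ge1$ be least with $\rho\in W_j$. Then $O_{\ell-1}=W_{j-1}^\rho$, and some agent $i$ forces this set from an $i$-exit of $\rho$. Hence monitor $(i,\ell-1)$ starts along $\rho$. Since $\rho\notin O_{\ell-1}$, agent $i$ eventually fails to play its designated action.

He can instead play the designated action in that round and in all later rounds. The resulting run $\rho'$ has $\tau(\rho')\le\ell-1<\tau(\rho)$. If $\rho\in\gamma$, then also $\rho'\in O_{\ell-1}\subseteq\gamma$. The deviation is therefore beneficial, so all equilibria satisfy $\Upsilon$.

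All agents now have the same preference relation, with at most $2(2J+2)$ indifference classes. Each observed deviation moves to a strictly better class. This bounds the length of paths and proves part 1.

*Part 2.* If $\Upsilon$ is not convergently implementable, the construction above shows that $Z\ne\emptyset$. For a lasso $\rho\in Z$, let $\sigma_i^\rho$ be a strategy of agent $i$ that follows $\rho$ and, after an exit by the other agent, forces the complement of $W_J^\rho$. It exists by (6) and Fact 1. Every run consistent with $\sigma_i^\rho$ lies outside $W_J^\rho$.

Fix a scheme whose equilibria all satisfy $\Upsilon$. Consider the profiles $(\sigma_1^{\rho_1},\sigma_2^{\rho_2})$ with run $\rho$, where $\rho,\rho_1,\rho_2$ are lassos in $Z$ that agree on the truth of $\gamma$. Such profiles exist, since we may take $\rho_1=\rho_2$.

Each of them violates $\Upsilon$, so it has a beneficial deviation, say by agent 1 to a run $\rho'$. Then $\rho'\notin W_J^{\rho_2}=W_J^\rho$. If $\rho\in\gamma$, then $\rho'\in\gamma$ because the deviation is beneficial, and so $\rho'\notin W_J$. If $\rho\notin\gamma$, then $\rho'\notin\gamma\cup W_J$. In both cases, $\rho'$ lies in $Z$ and agrees with $\rho$ on $\gamma$.

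Agent 1 can obtain $\rho'$ by switching to $\sigma_1^{\rho'}$, which produces another profile of the same kind. The case of agent 2 is symmetric. Repeating the argument gives an infinite deviation path. ∎
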